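# Exact Compositional Symbolic Execution without Frame Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional symbolic execution (CSE) can be made parametric on the memory model, but the existing theory asks for two sets of proofs: over-approximate (OX) ones for verification and under-approximate (UX) ones for true bug-finding. Each set includes a frame property. The UX property fails for the textbook heap and for one-shot ghost state, and both fail for a first-fit allocator.

We give a bi-abductive engine for sequential programs that needs neither frame property. It needs finitely branching symbolic operations that are OX sound in every frame, and a way to read symbolic memories back as assertions. Actions that can block, or whose result the symbolic rule leaves open, also need a formula saying which results a whole memory permits. The engine's summaries then describe only real executions. Under four further precision conditions they cover every finite execution, including recursive ones. All these conditions hold for the heap extended with arbitrary first-order definable allocators and queries. Summaries carry a log of choices. For two allocators that reuse addresses, and for code that only compares addresses, we reduce the log to a size linear in the function's interface.

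## 1 Introduction

CSE analyses a function once and records the result in a summary that is applied at each call site. Verification tools base this on separation logic (SL), and bug-finding tools base it on incorrectness separation logic (ISL) [3, 6]. A sustained line of work has sought one foundation for both [4, 5]. Lööw et al. [1] provide such a foundation, parametric on the memory model, and Ayoun et al. [2] add combinators for building its instances.

**Literature gap.** This theory has three limitations.

1. *Each memory model must be proved sound twice.* The OX and UX requirements are treated as independent. The CHERI model of [1] has a 19,000-line development for OX soundness, and its UX soundness is left open.
2. *The frame properties exclude ordinary memory models.* The textbook heap violates the UX frame property. The repair used in [1, 4] marks freed cells and never reuses them, so it omits bugs that depend on reuse. The one-shot resource algebra of Iris is reported to be incompatible with UX reasoning [2]. A first-fit allocator violates the OX frame property too [11, 16].
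3. *Bug-finding is proved sound but not complete.* We know of no theorem saying that parametric bi-abduction finds every bug.

**Contribution.** We address these limitations by changing what a summary contains. Our results are as follows.

- **Soundness (Thm. 5.3).** Finitely branching operations that are OX sound in every frame yield true bug-finding. The additional data are a read-back of symbolic memories and, for actions such as allocation, a test for permitted results. All other actions must never block.
- **Completeness (Thm. 5.4).** If the instance is also *precise*, the same summaries cover every finite execution. They therefore give the exact semantics of each function.
- **Instances (Thm. 6.1).** The heap with any first-order definable allocators and queries is a precise instance, and its tests are computed from the defining formulas.
- **Summary size (Thms. 6.2 and 6.3).** When addresses are only compared, temporary allocations can be removed from the log for two reusing allocators. In contrast, a symmetric model with local allocation and both frame properties must remember every allocation.

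| Memory model | OX frame | UX frame | Our engine |
|---|---|---|---|
| OX-sound instances of [1], given Lem. 5.1 and IProps. 2–3 | holds | not needed | sound |
| Heap, any unused address | holds | fails | sound and complete |
| Heap, first-fit | fails | fails | sound and complete |
| Heap, first-order allocators and queries | may fail | fails | sound and complete |
| One-shot token | holds | fails | sound and complete |

**Scope limitations and caveats.** Our proofs are on paper. We treat sequential programs with total expression evaluation and without user-defined predicates. Actions may read the frame but may not write it. A recursive program may have infinitely many summaries, so completeness does not give a decision procedure. We have not checked our conditions against the CHERI mechanisation.

## 2 Overview

### 2.1 Background: The Two Frame Properties

Memories form a partial commutative monoid (PCM). The two frame properties of [1] say the following about each action.

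- **OX frame.** If μ·g steps to μ′, then μ has a step on the same arguments that either reports a missing resource, or has the same outcome and result and reaches some μ″ with μ′ = μ″·g.
- **UX frame.** If μ steps to μ′ without a missing resource and μ′·g is defined, then μ·g steps to μ′·g with the same outcome and result.

Consider this program over the textbook heap.

```
tmp()  { t := alloc(); free(t); return t }
main() { p := alloc(); q := tmp(); r := alloc();
         if q = p then fail(1);
         if q = r then fail(2) }
```

On the empty heap, `tmp` may return any address and leaves the heap empty. Framing this summary with the cell at `p` reports `fail(1)`, which cannot happen. If freed cells are kept forever, the false report disappears, but so does `fail(2)`, which can happen.

### 2.2 The Step to Exact Summaries

We use two ideas.

**Elimination.** OX soundness says that some symbolic branch describes each concrete step. If a concrete step exists and the path condition excludes all branches but one, that branch describes a real step.

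**Logging.** Elimination cannot tell which addresses `alloc` may return, because that depends on memory the function does not see. So the engine picks a symbolic result and logs it with a snapshot of the local memory. Each caller adds its frame to the snapshots. A logged choice is tested once the whole memory is known.

The summary of `tmp` has empty pre- and postconditions, returns y, and logs that y was allocated in emp. In `main`, the log says that p was allocated in emp, and that q and r were each allocated in p ↦ 0. For the textbook allocator, the tests give q ≠ p and r ≠ p. For first-fit, they give p = 0 and q = r = 1. Either way, exactly `fail(2)` is reported.

> **Takeaway.** What a verifier lacks for bug-finding is knowledge of which choices are possible. That knowledge can be kept in the summary, leaving the memory model unchanged.

### 2.3 Structure of Rest of Paper

As in [1], we separate instance definitions (IDefs.) from instance properties (IProps.). We introduce them in §3–§5, where we also prove the main theorems. Instances and summary size are treated in §6.

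## 3 Programming Language

**Syntax.** Commands are

C ::= skip | x := E | if E then C else C | C; C | x := α(Ē) | x := f(Ē),

where α is a memory action. Functions have the form f(x̄){C; return E} and may be mutually recursive.

**Instance Definition 1.** A *concrete model* consists of:

- a set of states, with steps from states to states labelled α(v̄)/o:w, where v̄ are the arguments, o ∈ {ok, err, miss} is the outcome and w is the result;
- a PCM (Mem, ·, ∅) of memories;
- a partial surjection ⌊·⌋ from memories to states, called *erasure*.

Erasure reads a memory as a whole state and discards any ghost state. The setting of [1] is the case where erasure is the identity. We write μ ⪯ ν if ν = μ·ρ for some ρ. An equation between partial terms asserts that both are defined.

**Concrete semantics.** An *execution* f(v̄), s ⇓ t, s′ runs the body of f from state s to state s′, with its parameters bound to v̄ and its locals to a default value. It is a finite sequence of assignments, branches, action steps and calls, each call being an execution itself. Its *exit* t is one of:

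- ok(w), if the body returns w;
- err(w), if an action has outcome err and result w;
- at_α(v̄), if the execution is cut off just before α(v̄), which is always allowed.

The last two exits propagate through calls. A run that ends in a memory fault is an at_α execution followed by one miss step.

## 4 Assertions and Function Summaries

Expressions e and formulas are interpreted under a valuation θ of the logical variables. Formulas include equalities and are closed under Boolean connectives. Every symbolic object has finitely many variables, and its meaning depends only on those. We leave θ implicit in ⟦·⟧.

**Instance Definition 2.** A *resource* r(ē; ē′) denotes a set of memories determined by the values of its in-parameters ē and out-parameters ē′.

An *assertion* is a finite list of resources joined by ∗. We put ⟦emp⟧ = {∅} and let ⟦A ∗ B⟧ be the set of defined products μ·ν with μ ∈ ⟦A⟧ and ν ∈ ⟦B⟧.

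**Logs.** An *event* ε is a symbolic label α(ē)/o:e. A state *permits* ε if it has a step labelled ⟦ε⟧. A *log* Γ is a list of entries (H, ε), where the *snapshot* H is an assertion. The log Γ ∗ F is obtained by replacing each snapshot H with H ∗ F.

A memory g *passes* Γ if, for every entry (H, ε) and every η ∈ ⟦H⟧ with ⌊η·g⌋ defined, the state ⌊η·g⌋ permits ε.

**Lemma 4.1.** *If g passes Γ ∗ F, ρ ∈ ⟦F⟧ and ρ·g is defined, then ρ·g passes Γ.*

*Proof.* If η ∈ ⟦H⟧ and ⌊η·ρ·g⌋ is defined, then η·ρ ∈ ⟦H ∗ F⟧. ∎

**Summaries.** A *summary* of f is a tuple (ē, P, Γ, π, t, Q) of arguments, precondition, log, path condition, symbolic exit and postcondition. Its *interface* is (ē, P, t, Q).

The summary is *valid* if the following holds. Whenever θ satisfies π, μ ∈ ⟦P⟧, ⌊μ·g⌋ is defined and g passes Γ, there is ν ∈ ⟦Q⟧ with

f(⟦ē⟧), ⌊μ·g⌋ ⇓ ⟦t⟧, ⌊ν·g⌋.

## 5 CSE Engine

### 5.1 Symbolic Memory Models

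**Instance Definition 3.** A *symbolic model* has symbolic memories m, each denoting a set ⟦m⟧ of memories. It has an empty memory m₀ with ⟦m₀⟧ = {∅}, and a *read-back* asrt(m), which is an assertion with ⟦m⟧ ⊆ ⟦asrt(m)⟧.

It also has three operations. Each returns a finite list of *branches*, and each branch has a formula as its *condition*. A branch is either *stuck* or carries the following data.

| Operation | Data of a non-stuck branch |
|---|---|
| act(m, α, ē) | outcome ok or err, result e′, memory m′ |
| cons(m, r, ē) | out-parameters ē′, memory m′ |
| prod(m, r(ē; ē′)) | memory m′ |

Each action is either *computing* or *choosing*. For a choosing action, act also takes a fresh variable y. This variable is the result of every non-stuck branch and may occur anywhere in those branches. Otherwise, branches mention only variables of the inputs. A branch *holds* if θ satisfies its condition.

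**Instance Property 1 (OX soundness in every frame).** Let ν ∈ ⟦m⟧.

- **(A)** Suppose ⌊ν·g⌋ steps to s′ with label α(⟦ē⟧)/o:w, and θ(y) = w if α is choosing. If no stuck branch of act holds, then some branch holds with outcome o, ⟦e′⟧ = w and s′ = ⌊ν′·g⌋ for some ν′ ∈ ⟦m′⟧.
- **(C)** If no stuck branch of cons holds, then some branch holds with ν = ρ·ν′ for some ρ ∈ ⟦r(ē; ē′)⟧ and ν′ ∈ ⟦m′⟧.
- **(P)** If ρ ∈ ⟦r(ē; ē′)⟧ and ν·ρ is defined, then some non-stuck branch of prod holds with ν·ρ ∈ ⟦m′⟧.

Clause (A) is axiom soundness in the style of Views [9]. Unlike a frame property, it does not compare concrete behaviour on small and large memories.

**Instance Property 2 (progress).** Every computing action has a step, possibly a miss, from every state on all arguments.

**Instance Property 3 (choice test).** For each assertion H and each event ε of a choosing action, there is a formula can(H, ε) with this property: if η ∈ ⟦H⟧, ⌊η⌋ is defined and can(H, ε) holds, then ⌊η⌋ permits ε. The test is *exact* if, for such η, it holds whenever ⌊η⌋ permits ε.

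Write can(Γ) for the conjunction of the tests of all entries. If can(Γ ∗ F) holds, then every g ∈ ⟦F⟧ passes Γ.

Neither property follows from IProp. 1. Deleting all steps of an action preserves IProp. 1 but destroys progress. The allocators of §6.1 share their symbolic operations but reach different errors, so those operations alone cannot determine the test.

**Lemma 5.1.** *Take an instance of [1] that meets its OX requirements, with a fixed oracle. Suppose that it is finitely branching and that its symbolic memories admit substitution and read-back. Suppose that fresh variables occur only in ok and err branches, each as one of the values returned. Then it gives a symbolic model satisfying IProp. 1.*

*Proof.* Use the well-formed memories and the identity erasure, and regard a returned list as one value. Call the miss and abort branches stuck. Call an action choosing if it introduces fresh variables. In each of its non-stuck branches, replace every fresh variable by the corresponding component of y, and add the condition that y equals the returned list.

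OX soundness of actions in [1] says the following. If no abort branch holds, each step of ν is described, in outcome, result and memory, by a branch that holds for some values of its fresh variables. For (A), the OX frame property turns the step of ν·g into a step of ν. That step is not a miss, since otherwise a stuck branch would hold. So it has the same label and reaches ν′ with s′ = ν′·g. The branch describing it returns w, so its fresh variables have the values of the corresponding components of y.

The requirement on consumption in [1] is (C), except that each branch has an extra condition πᵢ that must be entailed. For each branch, add a stuck branch with condition ¬πᵢ. The requirement on production is (P). ∎

### 5.2 Consume and Produce Operations

The *selection formula* of a non-stuck branch is its condition conjoined with the negations of the conditions of all other branches in its list, stuck ones included.

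To *produce* an assertion, produce its resources in order, picking a non-stuck branch each time. The *formula* of the production is the conjunction of the selection formulas. *Consumption* is similar, and its formula also equates the returned out-parameters with those in the assertion.

**Lemma 5.2.** *Suppose a production or consumption of B takes m to m′, its formula holds, and ν ∈ ⟦m⟧.*

1. *For a production: if ρ ∈ ⟦B⟧ and ν·ρ is defined, then ν·ρ ∈ ⟦m′⟧.*
2. *For a consumption: ν = ρ·ν′ for some ρ ∈ ⟦B⟧ and ν′ ∈ ⟦m′⟧.*

*Proof.* Induct on B. At each resource, the picked branch is the only one that holds, and it is not stuck. It is therefore the branch supplied by (P) or (C). ∎

### 5.3 Engine Judgement

**Instance Definition 4.** The sets fix(m, α(ē)) and fix(m, P) contain assertions, possibly with fresh variables. They are the candidate resources to add before an action or before consuming P.

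A *configuration* (A, Γ, π, m) consists of the precondition inferred so far, the log, the path condition and the current memory. A path through f starts from (emp, [], true, m₀), with the parameters bound to distinct logical variables x̄. Assignments update a symbolic store, and conditionals add the test or its negation to π. The other moves are as follows.

**Fix.** Pick δ from the relevant fix set and produce it in m, obtaining m′ with formula φ. Move to

(A ∗ δ, Γ ∗ δ, π ∧ φ, m′).

**Action α(ē).** Either exit with at_α(ē), or first make one Fix move. In the latter case, let (A, Γ, π, m) be the resulting configuration. Pick a non-stuck branch (o, e′, m′) of act with selection formula φ, and move to

(A, Γ′, π ∧ φ, m′).

If α is computing, Γ′ = Γ. If α is choosing, Γ′ is Γ followed by (asrt(m), α(ē)/o:y). Then assign e′ or exit with err(e′), according to o.

**Call f′(ē).** Pick an available summary (ē₀, P, Δ, ψ, t, Q) of f′ and rename its variables to fresh ones. Make one Fix move for P, reaching (A, Γ, π, m). Consume P from m, obtaining m₁ with formula φ₁. Produce Q in m₁, obtaining m₂ with formula φ₂. Move to

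(A, Γ ++ (Δ ∗ asrt(m₁)), π ∧ ē = ē₀ ∧ ψ ∧ φ₁ ∧ φ₂, m₂).

Then assign the result if t is ok, and exit with t otherwise.

A path that ends in (A, Γ, π, m) with exit t yields the summary (x̄, A, Γ, π, t, asrt(m)). Let Σ₀ be empty, let Σₙ₊₁ add to Σₙ the summaries obtained with Σₙ available, and let Σ be their union. If the program is not recursive and the fix sets are finite, Σ is finite up to renaming.

### 5.4 Engine Soundness

**Theorem 5.3 (Soundness).** *Under IProps. 1 and 2, and for any fix sets, every summary in Σ is valid.*

*Proof.* By induction on n, assume the available summaries are valid. We show that every configuration (A, Γ, π, m) on a path satisfies this invariant:

> For all θ satisfying π, all μ ∈ ⟦A⟧, and all g passing Γ with ⌊μ·g⌋ defined, the body can follow the path from arguments ⟦x̄⟧ and state ⌊μ·g⌋. It arrives, with the value of the symbolic store or exit, in a state ⌊ν·g⌋ with ν ∈ ⟦m⟧.

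Initially, take ν = ∅. Assignments, conditionals and at exits preserve the invariant directly.

*Fix.* Write μ = μ₁·ρ with μ₁ ∈ ⟦A⟧ and ρ ∈ ⟦δ⟧. By Lem. 4.1, ρ·g passes Γ. The old invariant, applied to μ₁ and the frame ρ·g, gives the state ⌊ν·ρ·g⌋ with ν ∈ ⟦m⟧. By Lem. 5.2, ν·ρ ∈ ⟦m′⟧.

*Action.* The old invariant gives a state s = ⌊ν·g⌋. If α is computing, take any step of s on α(⟦ē⟧), which exists by progress. If α is choosing, then ν ∈ ⟦asrt(m)⟧ and g passes the new entry, so s has a step with result θ(y). Take that step. In both cases, the picked branch is the only one that holds. By (A), it describes the step's outcome, result and final state.

*Call.* The old invariant gives ⌊ν·g⌋. By Lem. 5.2, ν = ρ·ν₁ with ρ ∈ ⟦P⟧ and ν₁ ∈ ⟦m₁⟧. Since g passes Δ ∗ asrt(m₁), Lem. 4.1 shows that ν₁·g passes Δ. Validity of the callee's summary gives an execution with exit ⟦t⟧ that ends in ⌊ν₂·ν₁·g⌋, where ν₂ ∈ ⟦Q⟧. By Lem. 5.2, ν₂·ν₁ ∈ ⟦m₂⟧.

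At the end of the path, the invariant and ⟦m⟧ ⊆ ⟦asrt(m)⟧ give validity. ∎

The proof never infers that an earlier memory exists from the existence of a later one. This is why it needs no negative information, and why operations may drop facts such as the disjointness of a freed cell from the rest.

### 5.5 Engine Completeness

Selection discards valuations under which two branches hold, and a poor fix set can omit a needed resource. The next property rules out such losses.

**Instance Property 4 (precision).**

1. Each resource denotes at most one memory. The same then holds for assertions and symbolic memories. We write ⟦·⟧ for that memory, and using it as a memory asserts that it exists.
2. If ⟦m⟧ exists, at most one branch of each operation on m holds. For prod, this is required only when the product with the resource is defined.
3. If ⟦m⟧ = ⟦r(ē; ē′)⟧·ν, then some non-stuck branch of cons(m, r, ē) holds, returns the values of ē′, and has ν ⪯ ⟦m′⟧.
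4. Suppose s = ⌊⟦m⟧·g⌋.
   - If s has a non-miss step on α(⟦ē⟧), then some δ ∈ fix(m, α(ē)), for some values of its fresh variables, has ⟦δ⟧ ⪯ g, and no stuck branch of act(m′, α, ē) holds for any m′ with ⟦m′⟧ = ⟦m⟧·⟦δ⟧.
   - If ⟦P⟧ ⪯ ⟦m⟧·g, then some δ ∈ fix(m, P), for some values of its fresh variables, has ⟦δ⟧ ⪯ g and ⟦P⟧ ⪯ ⟦m⟧·⟦δ⟧.

An instance is *precise* if it satisfies IProps. 1, 2 and 4. To obtain clause 2, one may strengthen a branch condition with any formula that holds whenever its output memory exists, such as distinctness of keys. This preserves IProp. 1.

A summary (ē, P, Γ, π, t, Q) *covers from μ₀* an execution f(v̄), ⌊μ₀⌋ ⇓ t₀, s′ if there is a θ satisfying π such that:

- ⟦ē⟧ = v̄, ⟦t⟧ = t₀ and ⟦P⟧ ⪯ μ₀;
- for **every** g with ⌊⟦P⟧·g⌋ = ⌊μ₀⌋, we have s′ = ⌊⟦Q⟧·g⌋, and for each entry (H, ε) the state ⌊⟦H⟧·g⌋ is defined and permits ε.

We quantify over every g because composition need not be cancellative. The frame that a caller computes may differ from the one used to find the callee's summary.

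**Theorem 5.4 (Completeness).** *In a precise instance, every execution from ⌊μ₀⌋ is covered from μ₀ by a summary in Σ.*

*Proof.* We show by induction on n that Σₙ₊₁ covers the executions whose calls nest at most n deep, for all μ₀.

Call g a *complement* of A if ⌊⟦A⟧·g⌋ = ⌊μ₀⌋. Say that θ *tracks* a configuration (A, Γ, π, m) to a state s if:

- θ satisfies π and ⟦A⟧ ⪯ μ₀;
- for every complement g, s = ⌊⟦m⟧·g⌋, and for each entry (H, ε) the state ⌊⟦H⟧·g⌋ is defined and permits ε.

The first clause provides a complement g₀ with ⟦A⟧·g₀ = μ₀.

We follow the given execution and build a path that is tracked to the current state and whose store evaluates to the current store. We change θ only on fresh variables. Initially, bind x̄ to the arguments. The initial configuration is then tracked to ⌊μ₀⌋. Assignments, conditionals and at exits are immediate.

*Fix.* We claim that any δ with ⟦δ⟧ ⪯ g₀ admits a Fix move that preserves tracking. Since ⟦m⟧·g₀ is defined, so is ⟦m⟧·⟦δ⟧. By (P) and clause 2, some production of δ has a true formula and reaches m′ with ⟦m′⟧ = ⟦m⟧·⟦δ⟧. Also ⟦A ∗ δ⟧ ⪯ μ₀. If g is a complement of A ∗ δ, then ⟦δ⟧·g is a complement of A. The old conditions for ⟦δ⟧·g are exactly the new conditions for g.

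*Action.* Let the execution step from s to s′ with outcome o ≠ miss and result w. Apply clause 4 to g₀ and make the corresponding Fix move. Now no stuck branch holds. If α is choosing, set θ(y) = w, which does not affect the stuck branches.

For each complement g, (A) gives a branch that holds, has outcome o and result w, and satisfies s′ = ⌊⟦m′⟧·g⌋. There is at least one complement. By clause 2, the branch is the same for all complements and its selection formula holds. Pick it. If an entry is added, it meets the tracking condition because ⌊⟦asrt(m)⟧·g⌋ = s.

*Call.* Let the callee run from s to s′, and put μ₁ = ⟦m⟧·g₀, so that ⌊μ₁⌋ = s. By induction, some summary (ē₀, P, Δ, ψ, t, Q) in Σₙ covers this execution from μ₁. Rename it, and extend θ by its covering valuation. Then ψ and the argument equations hold, and ⟦P⟧ ⪯ ⟦m⟧·g₀.

Apply clause 4 and make the Fix move, after which ⟦P⟧ ⪯ ⟦m⟧. By clause 3, the first resource of P can be consumed in a way that leaves the rest of P below the remaining memory. By clause 2, the selection formula holds. Repeating this consumes P with a true formula. By Lem. 5.2, ⟦m⟧ = ⟦P⟧·⟦m₁⟧.

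Let g be any complement. Then ⌊⟦P⟧·(⟦m₁⟧·g)⌋ = s = ⌊μ₁⌋, so the covering condition applies to ⟦m₁⟧·g. It gives s′ = ⌊⟦Q⟧·⟦m₁⟧·g⌋ and the tracking condition for every entry of Δ ∗ asrt(m₁). In particular, ⟦Q⟧·⟦m₁⟧ is defined. By (P) and clause 2, some production of Q has a true formula and reaches m₂ with ⟦m₂⟧ = ⟦Q⟧·⟦m₁⟧. The new configuration is tracked to s′.

At the end of the path, ⟦asrt(m)⟧ = ⟦m⟧, so tracking gives covering. ∎

### 5.6 Analyses

**Corollary 5.5 (Exactness).** *In a precise instance, f(v̄), s ⇓ t₀, s′ holds if and only if there are a summary (ē, P, Γ, π, t, Q) of f in Σ, a θ satisfying π, and a g passing Γ such that*

⟦ē⟧ = v̄,  ⟦t⟧ = t₀,  s = ⌊⟦P⟧·g⌋,  s′ = ⌊⟦Q⟧·g⌋.

*Proof.* One direction is Thm. 5.3. For the other, choose μ₀ with ⌊μ₀⌋ = s, apply Thm. 5.4, and take g with ⟦P⟧·g = μ₀. ∎

Summaries also yield standard ISL triples. Such a triple is valid if, under each θ, every state in its postcondition is reachable from a state in its precondition.

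**Corollary 5.6.** *Assume IProps. 1–3, clause 1 of IProp. 4, and the identity erasure. Let F be an assertion, and let D be a formula implying that ⟦P ∗ F⟧ exists. For every ok or err summary (ē, P, Γ, π, t, Q) of f in Σ, this ISL triple is valid:*

[P ∗ F] f(ē) [t : Q ∗ F ∧ π ∧ D ∧ can(Γ ∗ F)].

*Proof.* By D, the memory ⟦P⟧·⟦F⟧ exists. By IProp. 3, ⟦F⟧ passes Γ. Validity gives an execution ending in ⟦Q⟧·⟦F⟧, the only memory in the postcondition. ∎

## 6 Memory-model Instances

### 6.1 Heaps with First-order Allocators and Queries

States and memories are finite maps from ℕ to values, composed by disjoint union. The computing actions are `lookup`, `mutate`, `free` and `fail`. The first three miss on an absent address, `free` removes its cell, and `fail` always errs.

Each choosing action is given by a first-order formula Φ(v̄, y) over the values, with an extra predicate cell(l, v) for the whole heap.

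- A *query* may return any y satisfying Φ, and leaves the heap unchanged.
- An *allocator* may return any unused address y satisfying Φ, and adds y ↦ 0.

The textbook allocator has Φ = true. First-fit has Φ = ∀k < y. ∃v. cell(k, v). Queries can test whether a finite address space is full, test whether a key is absent, or search the heap.

Here `free` violates the UX frame property, since its final heap is compatible with the freed cell. First-fit violates the OX frame property, since it returns 1 on {0 ↦ 0} but only 0 on the empty heap.

**Theorem 6.1.** *Every such model has a precise instance with finite fix sets and an exact choice test computed from the formulas Φ. A function without parameters can reach err from the empty heap if and only if Σ contains an err summary of it with P = emp and π ∧ can(Γ) satisfiable.*

*Proof.* Symbolic memories are assertions l₁ ↦ v₁ ∗ … ∗ lₙ ↦ vₙ, and read-back is the identity. For an address e, the three cell actions and cons have one branch with condition e = lᵢ for each i, acting on that cell. They also have a stuck branch with condition ⋀ᵢ e ≠ lᵢ. Every other operation has a single branch with condition true. Production appends its cell, an allocator appends y ↦ 0, and queries and `fail` leave the memory unchanged.

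A cell action that is not stuck touches only the matched cell. A query changes nothing, and an allocator adds a cell disjoint from the whole heap. This gives (A). Clauses (C) and (P), and progress, are immediate.

If ⟦m⟧ exists, the lᵢ have distinct values, which gives clauses 2 and 3 of precision. Clause 1 is immediate. For clause 4, let the fix set be {emp, e ↦ z}, with z fresh, for a cell action, and {emp} for other actions. Let fix(m, P) contain all sublists of P. In each case, choose exactly the required cells that lie in g.

To obtain can(H, α(ē)/ok:y), take Φ(ē, y) and replace each cell(a, b) by ⋁ᵢ (a = lᵢ ∧ b = vᵢ), ranging over the cells of H. For allocators, conjoin y ∈ ℕ and ⋀ᵢ y ≠ lᵢ. This test is exact.

For the last claim, apply Thms. 5.3 and 5.4 with μ₀ = g = ∅, noting that ⟦P⟧ ⪯ ∅ forces P = emp. ∎

Memory faults are found in the same way. Use the at summaries of cell actions, and add the condition that the address is absent from Q. For example, `free(x); lookup(x)` has a summary with P = x ↦ z, Q = emp and exit at_lookup(x). No frame compatible with P contains x. The use-after-free is therefore established in every such frame, without a marker for freed cells.

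### 6.2 One-shot Tokens

Let the memories and states be ∅, live and dead. We put dead·dead = dead and leave all other products of non-units undefined. The action `kill` takes live to dead, errs on dead and misses on ∅. The UX frame property fails, because dead·dead is defined and live·dead is not. This is the simplest case of the one-shot algebra discussed in [2].

Take the three memories as symbolic memories and live and dead as resources. Execute `kill` concretely, being stuck on ∅, and produce by composition. Consuming live removes it, consuming dead leaves it in place, and consuming an absent token is stuck. Let every fix set be {emp, live, dead}.

If ν ≠ ∅ and ν·g is defined, then ν·g = ν, and g = ∅ when ν = live. This gives (A). It also gives clause 4: choose g itself when the memory is empty, and emp otherwise. The remaining clauses hold by inspection. The instance is precise and all its logs are empty.

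### 6.3 Forgetting Temporary Allocations

A log gains one entry per choice. We now remove the entries for temporaries in two settings. Both assume that addresses form an infinite sort, that address expressions are variables, and that formulas do not quantify over addresses.

**(N) Any unused address.** The instance is precise, with the identity erasure and an exact test. Formulas use addresses only in equalities. The only choosing action is `alloc()`, which has only ok steps and ok branches. It may return a in μ exactly when a ∉ used(μ), where used(μ) is finite and used(μ·ν) = used(μ) ∪ used(ν).

**(F) First-fit.** The instance is the heap of §6.1. Its choosing actions are first-fit `alloc()` and an auxiliary query slot(r), which returns the unused address with exactly r unused addresses below it. The exact test for slot is ⋀ᵢ y ≠ lᵢ ∧ y = r + #{i : lᵢ < y}. Path conditions and slot arguments use addresses only in comparisons by = and <. We consider summaries in which every address variable outside the interface is the result of a log entry. The engine's other address variables are equated with these by π and can first be substituted away.

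**Theorem 6.2 (Forgetting).** *Let a summary have k address variables in its interface. It can be effectively replaced by finitely many summaries with the same interface, whose snapshots are all emp and whose logs have at most k entries in setting (N), or at most 2k in setting (F). The replacements are valid if the original is, and together they cover everything it covers.*

*Proof for (N).* For each entry (H, ε), add can(H, ε) to π and replace H by emp. An address is unused in η·g exactly when it is unused in both η and g, so this preserves validity and covering. Each entry now says that one variable is outside used(g).

Let z be an address variable outside the interface. For each other address variable z′, make a copy of the summary with z′ substituted for z. Also make a *generic* copy, which deletes the entries for z, replaces z = z by true, and replaces every equality between z and another variable by false.

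Substitution preserves validity. For the generic copy, given θ and g, choose a value for z outside used(g) and different from all other address variables. The original summary then applies, with the same interface values. A covering valuation either gives z the value of some z′ or does not, so one of the copies covers the execution. Repeat for each such z and remove duplicate entries.

*Proof for (F).* Let u(r) be the answer to slot(r) in the frame g. The function u is total and strictly increasing. A heap permits an allocation result exactly when it gives that answer to slot(0).

If η is disjoint from g, then η·g answers slot(r) with y exactly when

y ∉ dom η  and  y = u(r + #{l ∈ dom η : l < y}).

By adding fresh natural-number variables and conjuncts to π, we can therefore give each entry the form y = u(r), with snapshot emp and r a variable. This preserves validity and covering.

For each interface address x, introduce rₓ for the least r with x ≤ u(r). Specify it by an entry aₓ = u(rₓ), the conjunct x ≤ aₓ, and one of two cases:

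- rₓ = 0; or
- rₓ > 0 and bₓ < x, with a second entry bₓ = u(rₓ − 1).

Here aₓ and bₓ are fresh, and we make one summary for each choice of cases. For all x and g, some case can be satisfied.

For each original address variable z outside the interface, keep one entry z = u(r_z). Then rewrite using these equivalences:

- two such variables compare as their ranks r_z do;
- z < x if and only if r_z < rₓ;
- z = x if and only if r_z = rₓ and x = aₓ, and x < z holds in the remaining case;
- a further entry z = u(r) holds if and only if r = r_z;
- an original entry x = u(r) holds if and only if r = rₓ and x = aₓ.

Now z occurs only in its one entry. That entry can be satisfied for every g, so we delete it. These steps preserve, for each g, the interface values for which the path condition and log can be satisfied. Only the entries for aₓ and bₓ remain. ∎

The proofs of Thms. 5.3 and 5.4 use only validity and covering of callee summaries. Both theorems therefore still hold if we forget after each round. The bound concerns the log, not the path condition or the number of summaries.

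No similar forgetting is possible when the history is stored in the memory.

**Theorem 6.3.** *Let a model with the identity erasure satisfy both frame properties, and suppose that:*

- *the `alloc` steps of ∅ are exactly one ok step for each address a, returning a and reaching a memory cₐ;*
- *two consecutive allocations never return the same address;*
- *every memory is compatible with infinitely many cₐ;*
- *each resource denotes at most one memory;*
- *permutations of addresses act on memories, fix other values, and commute with composition, with a ↦ cₐ, and with the denotation of resources.*

*If a miss-free sequence of steps with n allocations ends in ⟦Q⟧, then the parameters of Q include n distinct addresses.*

*Proof.* Suppose a step from μ allocates a, and some later memory is compatible with cₐ. Applying UX frame backwards along the sequence shows that μ·cₐ is defined and can allocate a. Applying UX frame to the step from ∅ to cₐ shows that μ can allocate a and reach μ·cₐ. These are two consecutive allocations of a, a contradiction. So every later memory is incompatible with cₐ.

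By OX frame at ∅, a memory that allocates b is compatible with c_b. Hence the n allocated addresses are distinct, and for each such a, cₐ is incompatible with ⟦Q⟧.

Suppose one such a is not a parameter of Q. Choose b, also not a parameter, with ⟦Q⟧·c_b defined. Swapping a and b fixes ⟦Q⟧, so ⟦Q⟧·cₐ is defined, a contradiction. ∎

For example, let f₀ allocate and free one cell, and let f_{d+1} call f_d twice. Under Thm. 6.3, a postcondition describing a successful run of f_d needs 2^d addresses, whatever ghost state is used. On the textbook heap in setting (N), forgetting and discarding unsatisfiable summaries leaves a single ok summary of f_d, up to equivalence. It has P = Q = emp, an empty log and path condition true.

## 7 Related Work

**Compositional symbolic execution.** The closest work is [1, 2], whose consume–produce interface we adopt. Bi-abduction is due to Calcagno et al. [7], and its formulation through fixes comes from JaVerT 2.0 [8]. The UX soundness proofs in [1, 2, 5] rely on the UX frame property and on UX-sound operations. Those works also treat user-defined predicates, and [1, 2] are mechanised. Voogd et al. [14] derive correct and complete symbolic execution from operational rules. Using progress and determinism to reverse a simulation is familiar from compiler verification [15]. Our contribution is to make that argument work across frames and calls when results depend on the frame.

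**Program logics.** ISL [3] obtains its frame rule by recording freed cells, and exact separation logic [4] uses the same device. Our notion of validity runs forwards, as in Separation SIL [12], which is relatively complete for its own heap model. Outcome Separation Logic [11] accommodates non-local allocators by requiring triples to hold for all allocators, so it does not describe behaviour specific to one of them. Hyper Separation Logic [13] builds frame preservation into validity. Our summaries instead say in which frames an execution exists, for any memory model that meets our conditions.

**Footprints.** Raza and Gardner [10], following an example of Yang, show that allocation followed by deallocation has no complete specification on its smallest safe heap. They regain such specifications by changing the heap model. Our function `tmp` is their example, and its log describes the additional footprints without changing the model. In algebra, Exel and Steinberg [17] give a related normal form for composites of partial multiplications and divisions, which also retains a finite set of definedness constraints.

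## 8 Conclusion

Compositional bug-finding does not require either frame property. Symbolic operations that are OX sound in every frame are enough, given read-back, progress and a test for choices. When the instance is precise, the inferred summaries describe exactly the finite executions of the program. Natural next steps are to mechanise these results, to check their conditions for the CHERI model, and to treat user-defined predicates and actions that write the frame.
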